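\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,xspace}

\newcommand{\jump}{\textsc{Jump}}
\newcommand{\oea}{$(1+1)$~EA\xspace}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\boot}{\mathrm{boot}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\sloppy

\title{Static Mutation Can Cross Fitness Valleys of Linear Width in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With the heavy-tailed mutation operator of Doerr, Le, Makhmara, and Nguyen, the $(1+1)$ evolutionary algorithm optimizes $\jump_{m,n}$ in expected time $O(m^\beta\binom nm)$ without knowing $m$. Later adaptive methods reach $(1+o(1))\binom nm$, and unbiased mutation cannot beat this order of magnitude.

We show that this barrier disappears when the bit positions need not be treated alike. Our operators draw the set of flipped bits from one fixed distribution, which depends neither on $m$ nor on the parent, its fitness, or the time. With such an operator, the unchanged \oea optimizes all $\jump_{m,n}$ with $m\le 0.11n$ in expected polynomial time.

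The constant $0.11$ cannot be replaced by $0.111$. More generally, for each $\rho<1/2$, the best guarantee such an operator can give for all $m\le\rho n$ is $2^{(\max\{0,\,2H(\rho)-1\}+o(1))n}$, where $H$ is the binary entropy function. A second, much simpler operator needs only time $n^{1+\eps}$ for every constant $m$.
\end{abstract}

\section{Introduction}

Jump functions~\cite{DJW02} are the standard test of how an evolutionary algorithm (EA) copes with local optima. On $\jump_{m,n}$, a hill climber arrives at a plateau of $\binom nm$ local optima, from which only one particular $m$-bit flip gives an improvement. Doerr, Le, Makhmara, and Nguyen~\cite{DLMN17} asked for a single mutation operator that works well for all $m$. Their main theorem states that a random mutation rate, drawn from a power law with exponent $\beta>1$, gives the \oea an expected optimization time of
\[O\Big(m^\beta\binom nm\Big)\]
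for all $m\in[2..n/2]$ with $m>\beta-1$. The factor $m^\beta$ was later removed by adapting the mutation strength during the run~\cite{RW21,DR23}. The factor $\binom nm$ cannot be removed by any elitist $(1+1)$ algorithm with unbiased mutation~\cite{DL17}.

Unbiasedness consists of two symmetries, one between the bit values and one between the bit positions. In this work, we keep the first and drop the second. We regard \emph{mask operators}, which flip a random set of positions drawn from a fixed distribution $\mu$. Standard-bit mutation and the operator of~\cite{DLMN17} are examples. A mask operator has no memory and never looks at the parent. It performs identically on all translates $x\mapsto f(x\oplus x^*)$ of a function $f$, so it carries no information on where the optimum lies.

Let $T_\mu(m,n)$ be the expected optimization time of the \oea with operator $\mu$ on $\jump_{m,n}$. Our main result (Theorem~\ref{thm:main}) is that for all constants $\rho\in(0,1/2)$ and $\eps>0$, there is one mask operator with
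\[T_\mu(m,n)\le n^{O(1)}+2^{(2H(\rho)-1+\eps)n}\qquad\text{for all }m\in[2..\rho n].\]
Let $\rho^*=0.11002\ldots$ be the solution of $H(\rho)=1/2$ in $(0,1/2)$. For $\rho<\rho^*$ and small $\eps$, this bound is polynomial, whereas $\binom nm$ is polynomial only for bounded $m$. For larger $\rho$, the exponent at $m=\lfloor\rho n\rfloor$ drops from $H(\rho)$ to essentially $2H(\rho)-1$, and the runtime is still polynomial with probability $1-2^{-\Omega(n)}$.

Both the threshold and the exponent are optimal. Every mask operator, even one designed for a particular $m$, satisfies
\[T_\mu(m,n)\ge 2^{-n-1}\binom nm^2\]
(Theorem~\ref{thm:lower}).

The polynomial in our main result has a large degree, so it gives no improvement for small constant $m$. For small gaps we use a second operator, in which the probability of flipping a single bit follows a power law in its position. For any constant $\alpha\in(0,1]$, and again without knowing $m$, it achieves
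\[T_\mu(m,n)\le n^{1+\alpha}(m\log n)^{O(m)}\]
(Theorem~\ref{thm:small}). For $\alpha\le 1/2$, this is $o(\binom nm)$ for all $2\le m\le n^c$, where $c>0$ depends only on $\alpha$.

Both operators exploit the same effect. Leaving a uniformly random point of the plateau takes expected time $\Omega(\binom nm)$ with any mask operator. However, selection can be used during the ascent to make the positions of the remaining wrong bits predictable.

\section{Related Work}

\subsection{Static and Dynamic Mutation Rates}

With mutation rate $1/n$, the \oea needs expected time $\Theta(n^m)$ on $\jump_{m,n}$~\cite{DJW02}. The best fixed rate gives $\Theta(\sqrt m\binom nm)$~\cite{DLMN17}. Other heavy-tailed operators were proposed, e.g., in~\cite{FGQW18}. Stagnation detection raises the mutation strength when no progress is seen. It attains $(1+o(1))\binom nm$ when $m$ is not too large~\cite{RW21,DR23}; see~\cite{KW24} for a related scheme. To our knowledge, these are the best previous guarantees for elitist $(1+1)$ algorithms whose mutation treats zeros and ones alike. They match the lower bound $\Omega(\binom nm)$ of Doerr and Lengler~\cite{DL17} for unbiased mutation.

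\subsection{Other Ways to Cross the Valley}

Better runtimes are known once the algorithm itself is changed. With a population and crossover, $O(m4^mn\log n)$ and similar bounds hold~\cite{OLS24,OA26}. Voting among many samples solves jump functions with linear gaps in time $O(n\log n)$~\cite{RA19}. Non-elitist black-box algorithms with memory need only polynomial time with unbiased mutation~\cite{DDK15}. We do not improve on these results. Our subject is, as in~\cite{DLMN17}, what the mutation operator alone can achieve.

\subsection{Origins of the Techniques}

Describing mutation by a distribution on masks is classic~\cite{Vose99}. Position-dependent rates were used in~\cite{CLY11} for problems of unknown solution length. Storing a counter in the search point is a technique from memory-restricted black-box complexity~\cite{DW14,DL17b}. There the algorithm reads the counter and chooses its variation accordingly, which a mask operator cannot do.

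From computation with chemical reaction networks~\cite{SCWB08} we borrow the ideas of expressing priorities through rates and of testing for absence with a clock that performs a random walk. Recovery from an arbitrary initial state is self-stabilization in the sense of Dijkstra~\cite{Dij74}, and we obtain it with a watchdog timer. Our codewords are the polynomial set systems of Kautz and Singleton~\cite{KS64}.

\section{Preliminaries}

We write $[a..b]$ for the set of integers in $[a,b]$ and $\oplus$ for the symmetric difference. Let $H(\rho)=-\rho\log_2\rho-(1-\rho)\log_2(1-\rho)$. For constant $\rho\in(0,1/2)$, we use the standard facts $H(\rho)>2\rho$ and
\[2^{(H(\rho)-o(1))n}\le\binom n{\lfloor\rho n\rfloor}\le\sum_{i\le\rho n}\binom ni\le 2^{H(\rho)n}.\]
Throughout, $n$ is sufficiently large.

\subsection{Jump Functions}

We call the bit positions \emph{cells} and identify a search point with the set $z\subseteq[1..n]$ of its zero-bits. We say that the cells in $z$ hold a \emph{token}. For $m\in[2..n/2]$,
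\[\jump_{m,n}(z)=\begin{cases} m+n-|z| &\text{if }|z|\ge m\text{ or }z=\emptyset,\\ |z| &\text{otherwise.}\end{cases}\]
The optimum is $\emptyset$. The points with $|z|=m$ form the \emph{plateau}.

\subsection{The \oea with a Mask Operator}

A \emph{mask operator} is a probability distribution $\mu$ on the subsets of $[1..n]$. The \oea starts with a uniformly random $z$. In each iteration, it draws a mask $M$ from $\mu$, independently of everything else, and replaces $z$ by $z\oplus M$ unless this lowers the fitness. We denote by $T_\mu(m,n)$ the expected number of evaluations until the optimum of $\jump_{m,n}$ is evaluated.

A mask $M$ is \emph{enabled} at $z$ if $|z\oplus M|\le|z|$, that is, if at least half of its cells hold tokens. Adding tokens never disables a mask, and an enabled mask of odd size strictly lowers $|z|$. At points with $|z|\ge m$, only enabled masks are accepted.

\begin{lemma}\label{lem:tools}
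Consider the \oea with operator $\mu$ on $\jump_{m,n}$, and let $\gamma>0$.
\begin{enumerate}
\item[(i)] If every mask of size one has probability at least $\gamma$, then from any point the plateau or the optimum is reached in expected time $O(\log(n)/\gamma)$.
\item[(ii)] Let $z_0,\dots,z_p$ be plateau points with $\mu(z_{i-1}\oplus z_i)\ge\gamma$ for all $i\in[1..p]$ and $\mu(z_p)\ge\gamma$. If at most $Q$ plateau points are reachable from $z_0$, then the expected optimization time from $z_0$ is at most $(Q+1)(p+1)/\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) A point with $j>m$ tokens has $j$ better neighbors, and a point with $0<j<m$ tokens has at least $n/2$. Summing the waiting times over the fitness levels gives the claim.

(ii) Form a network on $\emptyset$ and the reachable plateau points. Join distinct vertices $y,y'$ with conductance $\mu(y\oplus y')$, and add loops so that the conductances at each vertex sum to $1$. Until it hits $\emptyset$, the \oea is the random walk on this network. By the commute time identity~\cite{CRRST96}, the expected time to go from $z_0$ to $\emptyset$ and back is the sum of all vertex conductances times the effective resistance between $z_0$ and $\emptyset$. The first factor is at most $Q+1$. The given path bounds the second by $(p+1)/\gamma$.
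\end{proof}

\section{Position-Dependent Mutation Rates}

If cells with a small index are flipped rarely, then the last tokens will lie in these cells. We must also keep the tokens from spreading out again on the plateau. For this reason we allow only certain multi-bit flips.

Let $D=\lfloor\log_4n\rfloor$, $K_0=0$, $K_d=4^d$ for $1\le d<D$, and $K_D=n$. The \emph{shell} $S_d=[K_{d-1}+1..K_d]$ has at least $3K_d/4$ cells. For a nonempty set $M$, let $d(M)$ be the largest $d$ with $M\cap S_d\ne\emptyset$, and let $K(M)=K_{d(M)}$. We call $M$ \emph{outer} if more than half of its cells lie in $S_{d(M)}$.

\textbf{The operator $\mu_\alpha$:} Let $\alpha\in(0,1]$ and $\gamma=\frac12n^{-1-\alpha}$. The mask $\{i\}$ has probability $\gamma i^\alpha$. An outer mask $M$ with $|M|\ge2$ has probability $\gamma K(M)^{-3|M|}$. The remaining probability goes to the empty mask. This is well defined, since
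\begin{equation}\label{eq:light}
\sum_{|M|\ge2}2^{|M|}\mu_\alpha(M)\le\gamma\sum_{d\ge1}\sum_{s\ge2}(2K_d^{-2})^s\le\gamma.
\end{equation}

\begin{theorem}\label{thm:small}
For all $m\in[2..n/2]$, we have $T_{\mu_\alpha}(m,n)\le n^{1+\alpha}(m\log n)^{O(m)}$, where the implicit constant depends only on $\alpha$.
\end{theorem}

\begin{proof}
An outer mask $M$ is enabled only if $S_{d(M)}$ holds a token. Hence once $|z|\ge m$, the value $K(z)$ never increases.

We first regard a plateau point $z$ and write $K=K(z)$. At most $K^m$ plateau points are reachable from $z$. Suppose that $z$ is not outer. Then $K\ge16$, and $S_{d(z)}$ holds between $1$ and $m/2\le K/2$ tokens, so it has two empty cells. These two cells, one token inside this shell, and one token outside it form an outer mask of probability $\gamma K^{-12}$. This mask keeps us on the plateau and raises the number of tokens in the shell. After at most $m$ such steps, the search point is itself an outer mask, of probability $\gamma K^{-3m}$. By Lemma~\ref{lem:tools}~(ii), the expected time from $z$ is at most $K(z)^{9m}/\gamma$. With part~(i), the expected time from an arbitrary point is $O(n^{9m}/\gamma)$.

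Now let $s=\lceil112\,m\ln n\rceil$. If $n^\alpha<2s^3+1$, the last bound proves the theorem. Otherwise, let $K^*$ be the smallest $K_d$ with $K_d^\alpha\ge2s^3+1$. Then $K^*=s^{O(1)}$. Let $t=\lfloor1/(\gamma s^2)\rfloor\ge1/(2\gamma s^2)$.

With probability at least $1-e^{-s/8}$, the initial point has at least $s/4$ tokens in $[1..s]$. Let $X$ be the sum of $|M\cap[1..s]|$ over the first $t$ masks drawn. By~\eqref{eq:light},
\[\E[2^X]\le(1+\gamma s^{1+\alpha}+\gamma)^t\le e^2,\]
so $X<s/8$ with probability at least $1-e^22^{-s/8}$. If both events occur, all parents and offspring of the first $t$ iterations have more than $m$ tokens. During this time, the \oea then agrees with the process that accepts exactly the enabled masks.

In that process, let $Y$ be the number of tokens in cells beyond $K^*$. In one iteration, the masks of size one lower $Y$ by at least $\gamma(2s^3+1)Y$ in expectation. Larger masks can raise $Y$ only if $Y\ge1$, and by~\eqref{eq:light} they raise it by at most $\gamma$ in expectation. After $t$ iterations we thus have $\E[Y]\le n(1-2\gamma s^3)^t\le ne^{-s}$.

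Consequently, with probability $1-O(n^{-9m})$ the \oea has $|z|>m$ and $K(z)\le K^*$ at time $t$. We conclude that
\[T_{\mu_\alpha}(m,n)\le t+O(\log(n)/\gamma)+(K^*)^{9m}/\gamma+O(n^{-9m})\,O(n^{9m}/\gamma)=s^{O(m)}/\gamma.\qedhere\]
\end{proof}

\section{Design and Analysis of the Packing Operator}

We now design an operator that usually avoids the plateau altogether. It packs $\ell\ge\rho n$ tokens into a fixed set $A$ and destroys the others. One mask then moves the tokens from $A$ to a second set $B$, and the mask $B$ removes them all. The detour through $B$ is needed because a mask $A$ would be enabled as soon as $A$ is half full.

The packing is done by an automaton whose state is a pattern of tokens in a small register. The operator proposes transitions blindly, and selection rejects those that do not fit the current state. Since the register initially has random content, further masks erase it and start the automaton.

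\subsection{The Packing Operator}

Fix $\rho\in(0,1/2)$ and $\eps>0$. Choose a constant $\delta>0$ with
\begin{equation}\label{eq:delta}
\rho+\delta<\tfrac12,\qquad H(\delta)+2\rho\le H(\rho),\qquad \theta:=H(\rho+\delta)+\delta<\min\{1,H(\rho)+\eps\}.
\end{equation}
Fix an odd integer $k\ge2/\delta$ and the constants $d=4k+10$, $h=6d$, and $g=h+k+1$. Let $r$ be the least odd integer with $\ell:=rk\ge\rho n$. Then $2r\le\delta n$. Let $N=\lceil n/\log_2n\rceil$, and let $p\in[\sqrt n,2\sqrt n]$ be a prime. Implicit constants in this section may depend on $\rho$ and $\eps$.

\textbf{The cells:} We partition $[1..n]$ into
\begin{itemize}
\item \emph{blocks} $A_1,\dots,A_r$ and $B_1,\dots,B_r$ of $k$ cells each, with unions $A$ and $B$;
\item a \emph{key} cell $\kappa$;
\item a \emph{line} $L=\{\lambda_1,\dots,\lambda_{2N}\}$, whose last cell we call $\lambda^*$;
\item a \emph{waste area} $W=\{w_1,\dots,w_{2g}\}$;
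\item a \emph{register} $R$, identified with $[1..4]\times[1..g]\times\mathbb F_p$;
\item the set $C$ of the remaining $(1-2\rho-o(1))n$ cells.
\end{itemize}
We write $X_j=\bigcup_{i\le j}(A_i\cup B_i)$ and $W_s=\{w_1,\dots,w_s\}$.

\textbf{The commands:} A command for block $i\in[1..r]$ removes the tokens from a set $P$, flips a set $U$ with $|U|=|P|-1$, and continues with a block $i'$. We call it \emph{applicable} at $z$ if $P\subseteq z$. There are two kinds.
\begin{itemize}
\item For each $\lambda\in L$ there is a \emph{sweep} with $P=\{\lambda\}$, $U=\emptyset$, and $i'=i$.
\item For each $P\subseteq A_i\cup B\cup\{\kappa\}\cup C\cup L$ with $|P|=k+1$ there is a \emph{fill} with $U=A_i$ and $i'=(i\bmod r)+1$.
\end{itemize}
The \emph{profile} of a fill is $(|P\cap A_i|,|P\cap B_1|,\dots,|P\cap B_r|,|P\cap\{\kappa\}|)$. We number the possible profiles $1,\dots,J-1$ in decreasing lexicographic order, so $J\le n^{k+1}$. The \emph{rank} of a fill is the number of its profile. Sweeps have rank $0$.

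\textbf{The states:} The automaton has
\begin{itemize}
\item \emph{waiting} states $(i,j)$ of weight $h$, for $i\in[1..r]$ and $j\in[0..JN]$;
\item \emph{loaded} states $(i,j,\pi)$ of weight $h+|P|$, for each waiting state $(i,j)$ and each command $\pi$ for block $i$ with $j\ge N\cdot\operatorname{rank}(\pi)$;
\item one state $\boot$ of weight $h+1$.
\end{itemize}
There are at most $n^{2k+5}\le p^d$ states, so we can give each state $q$ its own polynomial $f_q$ over $\mathbb F_p$ of degree less than $d$. Let $\chi(q)$ be $1$ or $2$ for waiting states with even or odd $j$, let it be $3$ for loaded states, and $4$ for $\boot$. The \emph{codeword} of $q$ is
\[c(q)=\{(\chi(q),x,f_q(x))\mid 1\le x\le\operatorname{weight}(q)\}\subseteq R.\]
Two different codewords share fewer than $d$ cells, so none contains another. Codewords with different values of $\chi$ are disjoint.

\textbf{The transition masks:} With $P$, $U$, and $i'$ taken from $\pi$, these are
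\begin{align*}
\text{\emph{tick}:}\quad& c(i,j)\cup c(i,j+1),\\
\text{\emph{take}:}\quad& c(i,j)\cup c(i,j,\pi)\cup P,\\
\text{\emph{put}:}\quad& c(i,j,\pi)\cup c(i',0)\cup U\quad\text{and}\quad c(\boot)\cup c(1,0),\\
\text{\emph{stop}:}\quad& c(i,JN)\cup\{\kappa\}.
\end{align*}
The two codewords in a transition mask are always disjoint.

\textbf{The operator:} A subset of $R\cup\{\lambda^*\}$ is \emph{junk} if it is neither contained in a codeword nor equal to $\{\lambda^*\}$. The \emph{regular} masks are the following, in order of decreasing priority.
\begin{enumerate}
\item The masks $\{w\}$ for $w\in W$.
\item \emph{Erase} masks $P\cup W_{|P|-1}$ for all junk sets $P$ with $|P|\le2g$.
\item \emph{Long} masks: $X_j\cup\{w_1\}$ for $j\in[1..r]$, the mask $X_r\cup\{\kappa\}$, and the mask $B$.
\item Put masks.
\item Take masks and stop masks.
\item Tick masks.
\item \emph{Start} masks $c(\boot)\cup\{\lambda^*\}\cup P$ for all $P\subseteq C$ with $|P|=h+1$.
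\item \emph{Shift} masks $\{\lambda_j,\lambda_{j+1}\}$ for $j\in[1..2N-1]$.
\item \emph{Feed} masks $\{v,\lambda_1\}$ for $v\in C$.
\item \emph{Rescue} masks: $X_j\cup W_s$ for $j\in[0..r]$ and $s\in[2..2k]$, and all four-element sets $\{v,w_1,w_{2g-1},w_{2g}\}$.
\end{enumerate}
Each item forms one \emph{class}, except that item~2 is split into one class for each value of $|P|$, larger values first. So the number of classes is constant. Let $a$ be a constant such that there are at most $n^{a-2k-8}$ regular masks, and let $\eta=2^{-H(\rho)n}$.

The \emph{packing operator} draws each regular mask of the $\nu$-th class with probability $n^{-a\nu}$. In addition, it draws each nonempty mask of size at most $6$ with probability $\eta$; we call these draws \emph{rare}. With the remaining probability it draws the empty mask.

\subsection{Elementary Properties}

The \emph{head} of a point $z$ is $Z=z\cap(R\cup\{\lambda^*\})$. We call $z$ \emph{tidy} if $W$ holds no token and $Z$ is not junk. A tidy point is \emph{valid} if $Z$ is a codeword, \emph{vacant} if $Z\subseteq\{\lambda^*\}$, and \emph{broken} otherwise. In the last case, $Z$ is a nonempty proper subset of a codeword.

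\begin{lemma}\label{lem:elem}
\begin{enumerate}
\item[(i)] All masks of items 1--4, all stop masks, and all start masks have odd size.
\item[(ii)] A point is tidy if and only if no mask of items 1 and 2 is enabled. If $W$ holds no token and $Z$ is junk with $|Z|\le2g$, then the erase mask for $Z$ is the unique enabled mask of highest priority.
\item[(iii)] If $z\cap R=\emptyset$, no transition mask is enabled. If $z\cap R=c(q)$, the enabled transition masks are exactly the following. For waiting $q$, they are its ticks, its takes for applicable commands, and its stop if $j=JN$. For loaded $q$, they are its put and its take; applying the latter is called an \emph{abort}. For $q=\boot$, it is its put.
\item[(iv)] If a rescue mask is enabled, then so is a mask of item 1 or 3.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) This follows from $|U|=|P|-1$, from $h$ being even, and from $\ell$ being odd.

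(ii) If $W$ holds no token, the erase mask for $P$ is enabled exactly when $P\subseteq Z$. A set that is not junk has no junk subset. A junk set $Z$ has a junk subset of size $\min\{|Z|,2g\}$, because codewords have at most $g$ cells.

(iii) Let $z\cap R$ be empty or a codeword that does not occur in the transition mask $M$. Then $M$ has at least $h=6d$ cells in $R$, of which fewer than $2d$ hold tokens, and at most $k+1<d$ other cells. So $M$ is not enabled.

Now let $c(q)$ occur in $M$. A tick leaves $|z|$ unchanged, and a stop lowers it. A take changes $|z|$ by $2|P\setminus z|$ at its waiting state and by $-2|P\cap z|$ at its loaded state. A put changes $|z|$ by at most $-1$ at its loaded state or at $\boot$, and by at least $+1$ at its waiting state.

(iv) Suppose $W$ holds no token. Then $\{v,w_1,w_{2g-1},w_{2g}\}$ is not enabled. If $X_j\cup W_s$ is enabled, then $X_j$ holds more than $jk$ tokens, so $j\ge1$ and $X_j\cup\{w_1\}$ is enabled.
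\end{proof}

\subsection{Runtime Analysis on Jump Functions}

\begin{theorem}\label{thm:main}
Let $\rho\in(0,1/2)$ and $\eps>0$ be constants, and let $\mu$ be the packing operator. For all $m\in[2..\rho n]$,
\[T_\mu(m,n)\le n^{O(1)}+2^{(2H(\rho)-1+\eps)n}.\]
Moreover, with probability $1-2^{-\Omega(n)}$ the optimum is found within $n^{O(1)}$ iterations. The implicit constants do not depend on $m$.
\end{theorem}

Most of the proof concerns an \emph{auxiliary run} that does not depend on $m$. It has the same initial point and the same draws as the \oea. It ignores rare draws and applies a drawn regular mask whenever this mask is enabled. Such an application is a \emph{move}. A move is a \emph{fault} if a mask from a class of higher priority was enabled.

By the choice of $a$, whatever the past, the next move is a fault with probability at most $n^{-2k-8}$. Given that it is not, its mask is uniform among the enabled masks of highest priority. We shall show that fewer than $N$ faults do no harm, wherever they occur, and that $N$ faults are very unlikely.

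Long masks may complement whole blocks. We therefore measure the supply of tokens by
\[u(z)=|z\cap C|+\sum_{S}\min\{|z\cap S|,|S\setminus z|\},\]
where $S$ runs over the $2r$ blocks. Every move changes $u(z)$ and $|z\cap C|$ by $O(1)$. We call the initial point \emph{good} if $u(z)\ge(\rho+\delta)n$ and $|z\cap C|\ge\delta n$. We call a point \emph{ready} if it is valid with a state $(i,0)$, the line holds no token, and no long mask is enabled.

\begin{lemma}\label{lem:startup}
Let the initial point be good. Up to and including the first ready point, and as long as fewer than $N$ faults have occurred, the auxiliary run satisfies
\[u(z)\ge(\rho+\delta)n-O(N)\qquad\text{and}\qquad|z\cap C|\ge\delta n-O(N).\]
\end{lemma}

\begin{proof}
Call a move \emph{costly} if its mask is a feed, a start, or the take or put of a fill. By Lemma~\ref{lem:elem}~(iv), rescue masks occur only in faults. So a move that is neither costly nor a fault changes neither $u(z)$ nor $|z\cap C|$. It suffices to show that a fault-free sequence of moves, all made from points that are not ready, contains at most four costly moves.

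Until the point is tidy, such a sequence uses only items 1 and 2. A long mask applied to a tidy point changes neither the head nor the line, and a token it puts on $w_1$ is removed by the next move. We can therefore disregard long masks. There are three kinds of tidy points.

\emph{Valid points.} A tick or a put is enabled, so items 7--9 are not used, and there is no abort. Hence we reach a state $(i,0)$ after at most two costly moves, or a stop makes the point vacant without a costly move. From $\boot$ we reach $(1,0)$ without a costly move. At a state $(i,0)$, if the point is not ready and no long mask is enabled, the line holds a token. Then a sweep is taken, since fills require $j\ge N$, and its put leads back to $(i,0)$. So no costly move follows a state $(i,0)$.

\emph{Vacant points.} No transition mask is enabled. A feed occurs only if the line is empty, since otherwise a shift is enabled. After a feed the line holds exactly one token, which shifts cannot remove. So at most one feed occurs before the next start. A start is enabled only if $\{\lambda^*\}\cup P\subseteq z$, and it gives a valid point with state $\boot$. In total there are at most two costly moves.

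\emph{Broken points.} Let $\emptyset\ne Z\subsetneq c(q)$. A transition mask enabled at $z$ is enabled at $z\cup c(q)$, so $c(q)$ is one of its codewords. A stop turns the head into $c(q)\setminus Z$, and the point stays broken. There are three other ways to change the head.
\begin{itemize}
\item Another transition mask turns it into $(c(q)\setminus Z)\cup c(q')$ for some state $q'$.
\item A start can be enabled only if $Z$ meets $c(\boot)$. Then $q=\boot$, and the head becomes $(c(q)\setminus Z)\cup\{\lambda^*\}$.
\item A shift may turn it into $Z\cup\{\lambda^*\}$.
\end{itemize}
Each of these heads is junk of size at most $2g$. By Lemma~\ref{lem:elem}~(ii), it is erased entirely, then $W$ is emptied, and the point is vacant. As above, at most one feed occurs before this. So we have at most two costly moves before the point is vacant, and at most two afterwards.
\end{proof}

\begin{lemma}\label{lem:pack}
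Let the initial point be good. As long as fewer than $N$ faults have occurred, the auxiliary run behaves as follows from its first ready point on. All points are valid until a stop is applied. The stop gives $A\cup\{\kappa\}$, and the next two moves give $B$ and $\emptyset$.
\end{lemma}

\begin{proof}
We show by induction that until a stop,
\begin{enumerate}
\item[(a)] the point is valid, with a waiting or loaded state, and
\item[(b)] no long mask is enabled.
\end{enumerate}
Under (a) and (b), no start mask is enabled, since $c(\boot)\cup\{\lambda^*\}$ holds no token. By Lemma~\ref{lem:elem}, the only possible moves are shifts, feeds, and the transitions listed in part~(iii) of that lemma. Shifts, feeds, and aborts are faults.

The line is empty at the ready point. The largest index of a line cell that has held a token since then grows only in a shift or feed, and then by at most one. So no token reaches $\lambda^*=\lambda_{2N}$, and (a) is preserved.

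A \emph{round} begins at the ready point or after a put, in a state $(i,0)$, and ends with the next put or stop. On $A\cup B\cup\{\kappa\}$, an abort exactly undoes the preceding take. Hence the tokens in this set are the same at all waiting points of a round, and they form a subset of these at loaded points. In particular, (b) holds until the round ends. Since $|z|$ never increases, the number of tokens in $C\cup L$ does not increase along the waiting points of a round. We claim the following.

\medskip\noindent
$(*)$ \emph{When a fill of rank $b$ is taken, no fill for block $i$ of smaller rank is applicable. When a stop is applied, no fill for block $i$ is applicable.}
\medskip

For a stop, let $b=J$. The counter $j$ has risen from $0$ to at least $bN$ in this round, and only ticks change it. So at least $N$ ticks were made from states with $j\ge(b-1)N$, and one of them was not a fault. At that moment, all fills for block $i$ of rank less than $b$ had a take mask at the current state, and none of these masks was enabled. So none of these fills was applicable. Whether some fill with a given profile is applicable depends only on the tokens in $A_i\cup B\cup\{\kappa\}$ and, monotonically, on the number of tokens in $C\cup L$. This proves $(*)$.

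The put of a sweep clearly preserves (b). Consider the put of a fill. By $(*)$, its set $P$ was chosen greedily from the tokens in $A_i$, $B_1,\dots,B_r$, $\{\kappa\}$, and $C\cup L$, in this order. In particular, $P$ contained all tokens of $A_i$, so $A_i$ is full after the put. The long masks $B$ and $X_j\cup\{w_1\}$ with $j<i$ gain no token in this round. For $j\ge i$ there are two cases.
\begin{itemize}
\item If $P\subseteq X_j$, then $X_j$ has lost one token in this round.
\item Otherwise $B_1,\dots,B_j$ are now empty, so $X_j$ holds at most $jk$ tokens.
\end{itemize}
In both cases, $X_j\cup\{w_1\}$ is still not enabled. Likewise, either $X_r\cup\{\kappa\}$ has lost one token or $B\cup\{\kappa\}$ is now empty. This proves (b).

It remains to examine the stop. Let $\Phi=|z\cap(A\cup B\cup C)|\ge u(z)$, evaluated at waiting points. A completed fill lowers $\Phi$ by at most one, and a completed sweep does not change it. A fault lowers it by $O(1)$, where an abort is counted together with its take. By Lemma~\ref{lem:startup}, until $r$ fills are completed we have
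\[\Phi\ge(\rho+\delta)n-r-O(N)\ge\ell+k+1.\]
During this time $B\cup C$ holds at least $k+1$ tokens, so $(*)$ excludes a stop. After $r$ fills, $A$ is full at every waiting point. At the stop, $(*)$ then shows that $B\cup\{\kappa\}\cup C\cup L$ holds no token. So the stop turns $A\cup c(i,JN)$ into $A\cup\{\kappa\}$. Here the only enabled regular mask is $X_r\cup\{\kappa\}$, which gives $B$. At $B$, the only enabled regular mask is $B$.
\end{proof}

Let $\tau$ be the first iteration in which the auxiliary run reaches $\emptyset$ or makes its $N$-th fault.

\begin{lemma}\label{lem:faults}
For every good initial point, the auxiliary run makes $N$ faults with probability at most $2^{-n}$. Moreover, $\E[\tau]\le n^{O(1)}$, and $\tau\le n^{O(1)}$ holds with probability at least $1-2^{-n}$.
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:startup} and~\ref{lem:pack}, each point visited before time $\tau$ has at least $h+2$ tokens in $C$, or is valid, or is one of $A\cup\{\kappa\}$ and $B$. From such a point, regard the \emph{ideal} process, which always applies a uniformly chosen enabled mask of highest priority. We claim that it lowers $|z|$ within an expected number of at most $n^{2k+5}$ moves.

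Whenever a mask of items 1--4 is enabled, the next move has odd size and lowers $|z|$. We may thus assume that the point is tidy and that no long mask and no put is enabled.

If the point is valid, its state is waiting. The counter performs a simple random walk on $[0..JN]$ until a take or stop is enabled, which happens at $JN$ at the latest. This needs at most $(JN)^2\le n^{2k+4}$ moves in expectation. A stop lowers $|z|$, and after a take a put is enabled.

Let the point be vacant or broken. A stop or start lowers $|z|$, and any other transition produces junk and thereby enables an erase mask. Until one of these moves occurs, the process makes one feed if the line is empty, and then only shifts. A shift covering two tokens lowers $|z|$. Otherwise, follow one token of the line. Each shift moves it with probability at least $1/(2N)$, and its steps form a simple random walk. So it reaches $\lambda^*$ within an expected number of $O(N^3)$ moves. Since $C$ still holds at least $h+1$ tokens, an erase or start mask is then enabled, and the next move has odd size. This proves the claim.

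Split the auxiliary run into \emph{epochs}, each ending with the first move that is a fault or lowers $|z|$. By coupling with the ideal process, whatever the past, an epoch has an expected number of at most $n^{2k+5}$ moves. It therefore ends in a fault with probability at most $n^{2k+5}n^{-2k-8}=n^{-3}$. There are at most $n+N\le2n$ epochs up to time $\tau$. So the probability of $N$ faults is at most
\[\binom{2n}{N}n^{-3N}\le n^{-N}\le2^{-n}.\]

Before time $\tau$ some regular mask is always enabled, so the expected waiting time for a move is $n^{O(1)}$. Hence, given any history, the expected remaining time until $\tau$ is at most $n^{c}$ for a constant $c$. Applying Markov's inequality to $n$ consecutive intervals of length $2n^c$ gives the tail bound.
\end{proof}

An elitist algorithm cannot restart, so we also need to bound the cost of a failure. This is the purpose of the rescue masks and the rare draws.

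\begin{lemma}\label{lem:rescue}
For $m\in[2..\rho n]$ and from any search point, the \oea with the packing operator optimizes $\jump_{m,n}$ in expected time $n^{O(1)}/\eta$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:tools}~(i), the plateau or the optimum is reached in expected time $O(\log(n)/\eta)$. Let $F=\{w_1,w_{2g-1},w_{2g}\}$, and call a plateau point $z$ \emph{armed} if $z\cap F=\{w_1\}$. Every plateau point differs from an armed one in at most six cells. Thanks to the rare draws, we reach an armed point or the optimum in expected time at most $1/\eta$.

Write $m=2jk+s$ with $s\in[1..2k]$, and let $y=X_j\cup W_s$. Then $y$ is an armed plateau point. It is also a regular mask, namely a long mask if $s=1$ and a rescue mask otherwise. Let $z\ne y$ be armed, $v\in z\setminus y$, and $v'\in y\setminus z$. Applying the rescue masks $F\cup\{v\}$ and $F\cup\{v'\}$ in this order keeps us on the plateau and moves a token from $v$ to $v'$. So at most $2m$ regular masks lead from $z$ to $y$ within the plateau. The claim follows from Lemma~\ref{lem:tools}~(ii) with $\gamma=n^{-O(1)}$ and $Q=\binom nm\le1/\eta$.
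\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first bound the probability that the initial point is not good. The set $z\cap(A\cup B\cup C)$ is uniform among $2^{n-o(n)}$ possibilities, and it arises from a set of size $u(z)$ by complementing some of the $2r\le\delta n$ blocks. Hence, by~\eqref{eq:delta},
\begin{align*}
\Pr[u(z)<(\rho+\delta)n]&\le2^{\delta n+H(\rho+\delta)n-n+o(n)}=2^{(\theta-1+o(1))n},\\
\Pr[|z\cap C|<\delta n]&\le2^{H(\delta)n-|C|}\le2^{(\theta-1+o(1))n}.
\end{align*}

Set $\tau=0$ if the initial point is not good. We speak of a \emph{failure} if the initial point is not good, or the auxiliary run makes $N$ faults, or a rare draw occurs up to time $\tau$. The last event has probability at most $n^6\eta\,\E[\tau]$. By Lemma~\ref{lem:faults}, the failure probability satisfies
\[p_{\mathrm{fail}}\le2^{(\theta-1+o(1))n}+2^{-n}+n^{O(1)}\eta=2^{-\Omega(n)}.\]

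Suppose there is no failure. By Lemmas~\ref{lem:startup} and~\ref{lem:pack}, the auxiliary run ends with a move from $B$ to $\emptyset$. Since $|z|$ never increases, all its earlier points have at least $\ell\ge m$ tokens. So selection on $\jump_{m,n}$ accepts each of its moves and rejects each mask that is not enabled. The \oea therefore agrees with the auxiliary run and finds the optimum at time $\tau$. With Lemma~\ref{lem:faults}, this proves the second claim.

Whether a failure occurs is determined at the stopping time $\tau$. Applying Lemma~\ref{lem:rescue} at this time, we obtain
\[T_\mu(m,n)\le1+\E[\tau]+p_{\mathrm{fail}}\,n^{O(1)}/\eta\le n^{O(1)}+2^{(\theta+H(\rho)-1+o(1))n}.\]
The first claim follows from $\theta<H(\rho)+\eps$.
\end{proof}

\subsection{A Lower Bound for All Mask Operators}

The exponential term in Theorem~\ref{thm:main} comes from unlucky initial points. We now show that no mask operator avoids it.

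\begin{theorem}\label{thm:lower}
For every mask operator $\mu$ and all $m\in[2..n/2]$, we have $T_\mu(m,n)\ge2^{-n-1}\binom nm^2$.
\end{theorem}

\begin{proof}
Let $Q=\binom nm$. Fix the sequence of masks, which is independent of the initial point, and regard the $Q$ runs that start on the plateau. An iteration with mask $M$ sends the point $z=M$ to the optimum. Any other plateau point $z$ is sent to $z\oplus M$ if this lies on the plateau, and otherwise stays in place. This map is injective. Hence unfinished runs are always at distinct points, and at most one run finishes per iteration. The $Q$ optimization times thus sum to at least $1+\dots+Q\ge Q^2/2$. Each initial point has probability $2^{-n}$, and averaging over the masks gives the claim.
\end{proof}

\begin{corollary}
For $\rho\in(0,1/2)$, let $T^*(\rho,n)=\inf_\mu\max_{m\in[2..\rho n]}T_\mu(m,n)$, where $\mu$ ranges over all mask operators. Then
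\[\lim_{n\to\infty}\tfrac1n\log_2T^*(\rho,n)=\max\{0,\,2H(\rho)-1\}.\]
Moreover, $T^*(\rho,n)$ is polynomially bounded for $\rho<\rho^*$ and exponential for $\rho>\rho^*$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with arbitrarily small $\eps$, and Theorem~\ref{thm:lower} with $m=\lfloor\rho n\rfloor$. For $\rho<\rho^*$, take $\eps=1-2H(\rho)$.
\end{proof}

\section{Conclusions}

The factor $\binom nm$ in the runtime of fast mutation and its successors is not forced by elitism, by a population of size one, or by the operator being static. Once bit positions may be treated differently, one fixed distribution of masks gives an expected polynomial runtime on all jump functions with $m\le0.11n$. We also determined the optimal exponent for every larger linear gap below $n/2$.

The packing operator is tailored to the fitness slope of jump functions, and the degree of its polynomial grows as $\rho$ approaches $\rho^*$. It marks the limit of what static mutation can do, and we do not propose it for practical use. Our results also use different operators for small and for large gaps. We leave open whether a single operator can combine both guarantees, and whether a polynomial of fixed degree suffices for all $\rho<\rho^*$.

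\end{document}
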